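# When Do Ideologues Need an Anchor? Classifying the Gauge Symmetries of Spatial Rating Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Community Notes scores fact-checks by splitting ratings into quality and ideological alignment. Gamba et al. (2026a) showed that this split is ambiguous in the bilinear model, so some viewpoint must be declared neutral. We determine when the ambiguity occurs in the spatial model of voting, whose quadratic case is the bilinear model. A reviewer at $u\in\mathbb R^d$ values a note of quality $q$ and leaning $v$ at $q-\phi(v-u)$, and reports on an unknown personal scale that is continuous and strictly increasing. The dimension $d$ is known. The loss $\phi$ is an unknown even, real-analytic function that increases along rays from a nondegenerate minimum.

Suppose that reviewers fill an open set, however small or extreme, and that notes fill a connected open set. We prove that the ratings determine quality, up to origin and unit, **if and only if** $\phi$ avoids two explicit families: losses with a periodic Hessian, and losses that split off a $\log\cosh$ term. Among isotropic losses with $d\ge2$, the quadratic is the only exception. For a non-exceptional loss, least squares over compact model classes ranks notes consistently from sparse binary votes. It needs neither labels nor a neutral pool. Symmetry of the loss does the work of the anchor, and that assumption cannot be dropped.

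## 1 Introduction

A crowdsourced fact-check is displayed on X when volunteers find it helpful for reasons that their politics do not explain. Community Notes makes this judgment with Biased Matrix Factorization (BMF), which writes a rating as a sum of intercepts and a product $u_i v_j$ of reviewer and note ideologies (Wojcik et al., 2022). The note's intercept is read as its quality.

Gamba et al. (2026a) observed that replacing $u_i$ by $u_i-\gamma$ and $q_j$ by $q_j+\gamma v_j$ changes no rating but can reorder the notes. In this model, a platform that sees only ratings must pick an *anchor* $\gamma$. The choice matters in practice: moving the anchor to the median rater changes the displayed note on 17% of the posts that display one (Gamba et al., 2026b). The authors present the need for an anchor as a general feature of separating quality from ideology, but their proof uses the bilinear form. **We ask whether the anchor problem belongs to ideological disagreement itself or to that functional form.**

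We study the spatial model with valence, in which the expected rating is

$$
r(u,v,q)=f_u\big(q-\phi(v-u)\big). \tag{1}
$$

Here $\phi$ is the loss from ideological disagreement and $f_u$ is the reviewer's own rating scale. We assume that neither is known, so a reviewer conveys only an ordering of the notes. A quadratic loss gives BMF. Our results are as follows.

1. **A complete classification.** Consider even analytic losses as in Definition 1, in any known dimension, with reviewers filling an open set and notes a connected open set. Quality is identified exactly when the loss has neither a periodic Hessian nor a log-cosh axis (Theorem 10). The criterion does not involve the location or the width of the reviewer pool.
2. **A mechanism on ratings alone.** For a non-exceptional loss, least squares over compact classes misorders a vanishing fraction of pairs of notes. It suffices that observation probabilities are comparable and that the expected numbers of votes per note and per reviewer diverge, however slowly (Theorem 14).
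3. **The role of each assumption.** If asymmetric losses are allowed, every loss with a positive definite Hessian has an anchor problem (Proposition 12). Analyticity serves to extrapolate. When every note has like-minded reviewers, a version of the identification result holds for smooth convex losses (Theorem 13).

The second result is a jury theorem for a jury that may lie entirely on one side of every note, with quality and leaning allowed to be correlated. The theorems of Gamba et al. remain valid for their model. The classification shows that their model is one of the exceptions.

**Related work.** Valence in spatial voting goes back to Stokes (1963), and Groseclose (2001) studies it with a general loss. Under quadratic loss it is confounded with position, and Londregan (2000) uses information on proposers to separate the two. Azrieli (2009) characterizes the rankings that the Euclidean valence model can produce when ideal points are known. The idea that a particular non-quadratic utility can identify more than the quadratic one is familiar from NOMINATE (Poole, 2005; see also Carroll et al., 2013). We know of no earlier classification with the loss, all positions and all scales unknown.

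The closest uniqueness theorem is that of Arias-Castro, Berenfeld and Kane (2023) for ordinal unfolding. Their reviewers rank by Euclidean distance alone, so there is no quality term and the shape of the loss is irrelevant. Like them and Kleindessner and von Luxburg (2014), we pass from a continuum to finite samples by compactness.

Three ideas in the proofs are borrowed. Equivalences of families of hypersurfaces tend to be automatically smooth (Dufour and Jean, 1985). Equation (9) below describes infinitesimal isometries of the metric that Kim and McCann (2010) attach to a transport cost. Finite-dimensional function spaces closed under differentiation consist of exponential polynomials (Levi-Civita, 1913). We prove the versions that we need.

## 2 Spatial Ratings and the Unknown-Scale Setting

### 2.1 The Spatial Model

**Definition 1 (Loss).** A *loss* is an even, real-analytic function $\phi:\mathbb R^d\to\mathbb R$ such that $\phi(0)=0$, $\nabla^2\phi(0)$ is positive definite, and $x\cdot\nabla\phi(x)>0$ for $x\neq0$.

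A loss need not be convex or isotropic. A *scale* is a continuous, strictly increasing function $\mathbb R\to\mathbb R$.

**Definition 2 (Ground truth model).** Reviewers $u$ range over a nonempty bounded open set $\mathcal U\subset\mathbb R^d$. Notes $z=(v,q)$ range over a nonempty bounded connected open set $\mathcal N\subset\mathbb R^{d+1}$. For a loss $\phi$ and scales $f_u$, the utility is $W(u,z)=q-\phi(v-u)$ and the expected rating is $f_u(W(u,z))$.

Quality is thus the utility of a note to a reviewer who has no ideological quarrel with it. The platform sees ratings, but none of the coordinates.

**Definition 3 (Rival).** A *rival* consists of a loss $\tilde\phi$ on $\mathbb R^d$, scales $\tilde f_u$, and maps $\tilde u:\mathcal U\to\mathbb R^d$ and $\tilde z=(\tilde v,\tilde q):\mathcal N\to\mathbb R^{d+1}$ that give the same expected ratings. The maps need not be continuous or even measurable.

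Write $\tilde W$ for the utility built from $\tilde\phi$. Every rival satisfies

$$
\tilde W\big(\tilde u(u),\tilde z(z)\big)=F_u\big(W(u,z)\big), \tag{2}
$$

where $F_u=\tilde f_u^{-1}\circ f_u$ is continuous and strictly increasing on the interval $W(u,\mathcal N)$.

**Running example.** Take $d=1$ and $\phi_\epsilon(x)=x^2/2+\epsilon x^4$ with $\epsilon\ge0$. At $\epsilon=0$,

$$
W=(q-v^2/2)+uv-u^2/2,
$$

which is BMF with note intercept $q-v^2/2$. Moving every reviewer by $-\gamma$ is compensated by adding $\gamma v$ to quality. For $\epsilon>0$ the same move creates a term $4\epsilon\gamma(v-u)^3$, which no intercepts can absorb. This excludes just one candidate symmetry. A rival may also bend both latent spaces, mix quality with leaning, alter the loss and rescale each reviewer separately.

### 2.2 Gauge Symmetries of Spatial Models

**Definition 4 (Exceptional loss).** A loss is *exceptional* if at least one of the following holds.

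- **Periodic Hessian:** $\nabla^2\phi(x+p)=\nabla^2\phi(x)$ for some $p\ne0$ and all $x$.
- **Log-cosh axis:** in some linear coordinates, $\phi(x)=c\log\cosh x_1+\psi(x_2,\dots,x_d)$ with $c>0$.

The first family contains every loss of the form $cx_1^2+\psi(x_2,\dots,x_d)$.

**Proposition 5 (Exceptional losses need an anchor).** *If $\phi$ is exceptional, some rival with the same loss strictly reverses the quality order of two notes.*

*Proof.* Given a period $p$, put $\ell=\nabla\phi(p)\neq0$. Integrating twice gives $\phi(x+p)=\phi(x)+\ell\cdot x+\phi(p)$. Take $\tilde u=u-p$, $\tilde v=v$ and $\tilde q=q+\ell\cdot v$.

Given a log-cosh axis, take a small $\gamma\ne0$ and set

$$
e^{2\tilde v_1}=e^{2v_1}+\gamma,\qquad e^{2\tilde u_1}=e^{2u_1}-\gamma,\qquad \tilde q=q-c(\tilde v_1-v_1),
$$

leaving the other coordinates unchanged. Since $2\cosh(v_1-u_1)=(e^{2v_1}+e^{2u_1})e^{-v_1-u_1}$, we get $\tilde W=W+c(\tilde u_1-u_1)$.

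In both cases each reviewer's utility changes by a constant, which the scale absorbs. Also, $\tilde q-q$ is a continuous function of $v$ that is constant on no open set. So two notes of equal quality receive different values of $\tilde q$, and perturbing one of them gives a strict reversal. ∎

In one dimension, the log-cosh model is BMF in other coordinates. For $c=1$,

$$
-e^{-W}/\cosh u=-e^{-q}\cosh v+(\tanh u)(e^{-q}\sinh v).
$$

The left side increases with $W$, and the right side is a note intercept plus a bilinear term.

## 3 How the Shape of the Loss Resolves the Ambiguity

We now show that no other loss leaves quality ambiguous. The argument first recovers a common unit of quality from the personal scales. It then shows that any nonlinear symmetry that remains forces the loss to split.

**Notation.** Write $H=\nabla^2\phi$, and choose linear coordinates in which $H(0)=I$. We say that $\phi$ has a *local axis* if, near the origin and in some linear coordinates,

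$$
\phi(x)=\phi_1(x_1)+\psi(x_2,\dots,x_d),
$$

where $\phi_1$ is a positive multiple of $x_1^2$, $\log\cosh x_1$ or $-\log\cos x_1$.

A loss with a local axis is exceptional. In the first two cases, the formula for $\partial_1\phi$ extends to $\mathbb R^d$ by analyticity. In the third case $\partial_1\phi$ would blow up at $x_1=\pi/2$, which is impossible.

Throughout this section we fix a rival. Full proofs are in Appendix A.

### 3.1 From Personal Scales to a Common Unit

**Lemma 6 (Automatic regularity).** *On some ball $B\subset\mathcal N$ there is an analytic diffeomorphism $\Phi$, equal to $\tilde z$ on a dense subset, such that*

$$
\tilde W\big(\tilde u(u),\Phi(z)\big)=F_u\big(W(u,z)\big)\qquad(u\in\mathcal U,\ z\in B). \tag{3}
$$

*Proof sketch.* The utilities of $d+1$ reviewers serve as coordinates on notes, and the rival changes each coordinate monotonically. One more reviewer forces these changes to solve analytic differential equations. ∎

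**Lemma 7 (Common unit).** *If $\phi$ has no local axis, then $\Phi(v,q)=(V(v),\alpha q+h(v))$ for some $\alpha>0$, and*

$$
\tilde\phi\big(V(v)-\tilde u(u)\big)=\alpha\phi(v-u)+h(v)-\kappa(u) \tag{4}
$$

*for some function $\kappa$, all $u\in\mathcal U$ and all leanings $v$ occurring in $B$.*

*Proof sketch.* Raising the rival's quality preserves every reviewer's indifferences. This gives a differential identity in $v-u$. Its even part produces a local axis unless the move is a change of true quality alone. ∎

### 3.2 The Gauge Equation

The possible nonlinear symmetries are governed by one functional equation.

**Lemma 8 (Splitting).** *Let $D$ be a ball such that $H$ is invertible on $D-D$. If a smooth nonconstant function $a:D\to\mathbb R$ satisfies*

$$
\nabla\phi(v-u)\cdot\big(\nabla a(v)+\nabla a(u)\big)=2\big(a(v)-a(u)\big)\qquad(u,v\in D), \tag{5}
$$

*then $\phi$ has a local axis.*

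*Proof sketch.* The solutions form a finite-dimensional space closed under differentiation, so a nonconstant affine function or exponential is among them. Substituting it determines a directional derivative of $\phi$. ∎

**Lemma 9 (Rivals are affine).** *If $\phi$ has no local axis, then after shrinking $B$ we have $V(v)=Av+c$ and $h(v)=\ell\cdot v+\beta$, with $A$ invertible. For some $x_0\in\mathbb R^d$, we have $\tilde u(u)=V(u+x_0)$ on a dense subset of a ball in $\mathcal U$, and*

$$
A^{\top}\nabla\tilde\phi\big(A(x-x_0)\big)=\alpha\nabla\phi(x)+\ell\qquad\text{for all }x. \tag{6}
$$

*Proof sketch.* Pull the rival's translations back to the true coordinates. Exchanging reviewer and note turns each of them into a solution of (5). By Lemma 8 these solutions are constant, and this forces the pulled-back motions to be translations too. ∎

### 3.3 Main Result: Only Exceptional Losses Need an Anchor

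**Theorem 10 (Classification).** *In the ground truth model of Definition 2, for any $d\ge1$, the following are equivalent.*

1. *The loss $\phi$ is not exceptional.*
2. *Every rival has $\tilde q=\alpha q+\beta$ throughout $\mathcal N$, for some $\alpha>0$ and $\beta\in\mathbb R$.*
3. *No rival strictly reverses the quality order of two notes.*

*When these hold, every rival also has $\tilde v=Av+c$ and $\tilde\phi(Ax)=\alpha\phi(x)$ for some invertible $A$.*

*Proof sketch.* By (6), $H$ is symmetric about $x_0$ as well as about $0$. So $2x_0$ is a period, which forces $x_0=0$ and then $\ell=0$. The conclusion spreads from $B$ to all of $\mathcal N$ along indifference surfaces. Proposition 5 gives the converse. ∎

The rivals in Proposition 5 keep the loss and change only reviewer intercepts. The classification is therefore the same if the loss is known and the scales are known up to intercepts. Knowing these things does not enlarge the set of losses for which quality is identified.

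**Corollary 11 (Isotropic losses).** *If $d\ge2$ and the loss depends only on $\|x\|$, then quality is identified if and only if the loss is quadratic-free in the following sense: it is not a multiple of $\|x\|^2$.*

*Proof.* The periods of $H$ form a rotation-invariant group. If this group is nontrivial, it contains a sphere and hence is $\mathbb R^d$, so $H$ is constant.

A log-cosh axis would give $w\cdot\nabla\phi(x)=c\tanh(k\cdot x)$ for nonzero vectors $w,k$. Differentiating at $0$ shows that they are parallel. On a sphere centered at the origin, $\nabla\phi(x)$ is a fixed multiple of $x$, so $\tanh$ would be linear on an interval. This is impossible. ∎

In every dimension, including $d=1$, quality is identified under NOMINATE's Gaussian loss $1-e^{-\|x\|^2}$ and under $\sqrt{1+\|x\|^2}-1$. In the running example it is identified for every $\epsilon>0$.

### 3.4 What the Assumptions Do

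Theorem 10 never locates a neutral reviewer, since translating all reviewers and notes together changes nothing. It locates the reviewers who *agree with* a given note, as the center of symmetry of the loss. Without symmetry the anchor returns.

**Proposition 12 (Symmetry is needed).** *Let $\phi$ be a loss whose Hessian is positive definite everywhere. If rival losses need not be even, then for every $x_0$ some rival has $\tilde q=q-\nabla\phi(x_0)\cdot v$.*

*Proof.* Put $\ell=\nabla\phi(x_0)$ and $\tilde\phi(y)=\phi(y+x_0)-\phi(x_0)-\ell\cdot y$. This function meets every requirement of Definition 1 except possibly evenness. With $\tilde u=u+x_0$ and $\tilde v=v$, the difference $\tilde W-W$ depends only on $u$. ∎

Analyticity can be traded for coverage. Call $\phi$ a *smooth convex loss* if it is even and $C^\infty$, $\phi(0)=0$, its Hessian is positive definite everywhere, and its third-derivative tensor is nonzero away from the origin.

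**Theorem 13 (Smooth losses).** *Replace losses by smooth convex losses in Definitions 2 and 3. Suppose that $v\in\mathcal U$ for every $(v,q)\in\mathcal N$, and that $\phi$ has no local axis. Then every rival has $\tilde q=\alpha q+\beta$ with $\alpha>0$.*

Some coverage is needed here. Suppose that $d=1$ and $v-u\ge\delta>0$ for all reviewers and notes. Add to $\phi''$ a small nonnegative even bump supported in $0<|x|<\delta$. The result is another smooth convex loss, equal to $\phi(x)+\ell x+\text{const}$ on the observed range, with $\ell>0$. It gives a rival with $\tilde q=q+\ell v$.

## 4 Recovery: A Mechanism on Ratings Alone

We return to analytic losses and consider $n$ reviewers and $m$ notes. Fix a compact box containing all their coordinates. Fix also a family $\mathcal L$ of losses and a family $\mathcal F$ of scales with values in $[0,1]$, both compact under locally uniform convergence.

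These families may be infinite-dimensional, and $\mathcal L$ may contain exceptional losses. For example, $\mathcal L$ can consist of all losses $\|x\|^2/2+g(x)$ with $g$ holomorphic and bounded by a sufficiently small constant on a fixed tube around $\mathbb R^d$.

Votes $y_{ij}\in\{0,1\}$ are independent, with means $p_{ij}=f_i(q_j-\phi(v_j-u_i))$. Each vote is observed with probability $\pi_{ij}$, independently of the votes and of the other observations. These probabilities are unknown and may depend on the reviewer's and the note's coordinates. The mechanism minimizes

$$
\sum_{(i,j)\ \mathrm{observed}}\Big(y_{ij}-\hat f_i\big(\hat q_j-\hat\phi(\hat v_j-\hat u_i)\big)\Big)^2
$$

over coordinates in the box, $\hat\phi\in\mathcal L$ and $\hat f_i\in\mathcal F$. It ranks the notes by $\hat q_j$.

**Theorem 14 (Quality recovery without a neutral pool).** *Let $\phi\in\mathcal L$ be a fixed non-exceptional loss, and let every $f_i\in\mathcal F$. Suppose that, as $n,m\to\infty$:*

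1. *the empirical law of the $u_i$ converges weakly to a law whose support has nonempty interior;*
2. *the empirical law of the $(v_j,q_j)$ converges weakly to a law with a density that is positive on a connected open set and zero elsewhere;*
3. *$\pi\le\pi_{ij}\le C\pi$ for a constant $C$, and $\pi\min(n,m)\to\infty$.*

*Then the fraction of pairs $(j,j')$ with $(q_j-q_{j'})(\hat q_j-\hat q_{j'})\le0$ tends to zero in probability.*

*Proof sketch.* Least squares recovers the vote probabilities in mean square. Any subsequential limit of the fits is then a rival, and Theorem 10 applies. The limit need not depend continuously on the true coordinates, which is why Definition 3 allows arbitrary maps. The full proof is in Appendix A.4. ∎

## 5 Discussion and Conclusion

Among symmetric analytic spatial models, quality is ambiguous for two explicit families of losses and is identified for all others. BMF belongs to the first family. The second is BMF in other coordinates when $d=1$.

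*Implications for Community Notes.* The platform has an alternative to declaring a viewpoint neutral. It can assume that disagreement in opposite directions is penalized equally, and estimate the shape of that penalty. This is a substantive assumption, as Proposition 12 shows, but it places no restriction on the average politics of the volunteers. Fitting a bilinear model discards the departure from quadratic loss on which identification rests.

*Limitations and future work.* We prove consistency without a rate, for a global minimizer that we do not know how to compute efficiently. Identification is weak near the exceptions. In the running example, BMF's shift changes utilities by only $O(\epsilon)$ after intercepts are adjusted. The model also assumes a known dimension and a loss shared by all reviewers. We have not tested whether real ratings are symmetric enough, and far enough from quadratic, for the method to be useful.

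## Appendix A: Additional Proofs

Since $\det H$ is analytic and nonzero at $0$, the matrix $H$ is invertible on a dense open set. We use this fact throughout.

### A.1 Regularity and the Common Unit (Section 3.1)

**Lemma 15 (Selecting a branch).** *Let $\Lambda:\mathbb R^p\to\mathbb R^p$ be smooth, and let $g$ be a homeomorphism from a nonempty open set $O\subset\mathbb R^p$ onto an open subset of $\mathbb R^p$. Let $\zeta:O\to\mathbb R^p$ be any map with $\Lambda\circ\zeta=g$. Then on some ball in $O$ there is a smooth local inverse $\Lambda^{-1}$ such that $\Lambda^{-1}\circ g$ is defined and equals $\zeta$ on a dense subset. If $\Lambda$ is analytic, so is this inverse.*

*Proof.* By Sard's theorem, the critical values of $\Lambda$ form a countable union of compact null sets. Their preimage under $g$ is therefore meagre. Cover the regular points of $\Lambda$ by countably many open sets on which it is a diffeomorphism. By Baire's theorem, one of these sets $E$ has $\zeta^{-1}(E)$ dense in some ball. Shrink this ball around a point of $\zeta^{-1}(E)$ until $g$ maps it into $\Lambda(E)$. ∎

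**Proof of Lemma 6.**

**Step 1: Coordinates.** Fix a note $z_0=(v_0,q_0)$. The set $\nabla\phi(v_0-\mathcal U)$ has interior. So we can choose reviewers $u_0,\dots,u_{d+1}$ such that any $d+1$ of the covectors

$$
d_zW(u_i,z_0)=(-\nabla\phi(v_0-u_i),1)
$$

are linearly independent. Then $t=(W(u_i,z))_{i=0}^d$ is an analytic coordinate system near $z_0$. All partial derivatives of $G(t):=W(u_{d+1},z)$ are nonzero on a small box.

Write $F_i=F_{u_i}$, and put

$$
g(t)=(F_i(t_i))_{i=0}^d,\qquad \Lambda(\cdot)=\big(\tilde W(\tilde u(u_i),\cdot)\big)_{i=0}^d.
$$

The map $g$ is a homeomorphism between boxes, and (2) says that $\Lambda\circ\tilde z=g$. On a smaller box, Lemma 15 gives a homeomorphism $\Phi=\Lambda^{-1}\circ g$ that equals $\tilde z$ on a dense set. Equation (3) follows for each $u$ by continuity.

**Step 2: Differentiability.** At $u=u_{d+1}$, equation (3) reads

$$
F_{d+1}(G(t))=\tilde G(g(t)),
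$$

with $\tilde G$ analytic. The left side is strictly monotone in each $t_i$, so each $\partial_i\tilde G$ is nonzero on a dense open set. Shrink the box so that none of them vanishes.

Fix $i$ and $t_i$. As the other coordinates vary, $G(t)$ sweeps an interval. A monotone function is differentiable almost everywhere, so we can choose them to make $G(t)$ a differentiability point of $F_{d+1}$. Inverting $\tilde G$ in its $i$th argument shows that $F_i$ is differentiable at $t_i$. Thus $F_0,\dots,F_d$ are differentiable throughout the box. The displayed equation shows that $F_{d+1}$ is differentiable too.

**Step 3: Analyticity.** By the chain rule, the quantity

$$
F_i'(t_i)\,\frac{\partial_i\tilde G(g(t))}{\partial_iG(t)}=F_{d+1}'(G(t))
$$

does not depend on $i$. Equate its values for two indices $i\ne j$, and freeze every coordinate except $t_i$. This expresses $F_i'(t_i)$ as an analytic function of $(t_i,F_i(t_i))$. Hence $F_i$ is analytic. It is strictly increasing, so on a smaller box all $F_i'$ are positive and $\Phi$ is an analytic diffeomorphism. Take a ball $B$ of notes inside this box. ∎

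**Proof of Lemma 7.** Since $\partial_qW=1$, equation (3) shows that $F_u$ is analytic on $W(u,B)$. Let

$$
X=\xi(z)\cdot\partial_v+\theta(z)\,\partial_q
$$

be the pullback of $\partial_{\tilde q}$ under $\Phi$. Applying $X$ to (3) gives

$$
\theta(z)-\xi(z)\cdot\nabla\phi(v-u)=1/F_u'(W(u,z)). \tag{7}
$$

Put $x=v-u$. The vector field $\partial_{v_i}+\partial_i\phi(x)\,\partial_q$ annihilates $W(u,\cdot)$, so it annihilates the left side of (7). Writing $\xi_q,\theta_q$ for derivatives in $q$, we obtain

$$
\nabla_v\theta+\theta_q\nabla\phi(x)-(D_v\xi)^{\top}\nabla\phi(x)-\big(\xi_q\cdot\nabla\phi(x)\big)\nabla\phi(x)-H(x)\xi=0.
$$

Fix $z$. This identity holds on an open set of $x$, and hence for all $x$. Its even and odd parts are

$$
H\xi=\nabla_v\theta-(\xi_q\cdot\nabla\phi)\nabla\phi,\qquad \theta_q\nabla\phi=(D_v\xi)^{\top}\nabla\phi. \tag{8}
$$

At $x=0$, the first equation gives $\nabla_v\theta=\xi$. Suppose that $\xi(z)\ne0$.

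*Case $d=1$.* The first equation becomes $\phi''=1-c(\phi')^2$, with $c=\xi_q/\xi$ and $\phi'(0)=0$. According to the sign of $c$, the function $\phi'$ is $x$, $\tanh(\sqrt c\,x)/\sqrt c$ or $\tan(\sqrt{-c}\,x)/\sqrt{-c}$ near zero. Each gives a local axis.

*Case $d\ge2$.* The field $(\xi_q\cdot\nabla\phi)\nabla\phi=\xi-H\xi$ is a gradient in $x$. Its curl vanishes, so $(H\xi_q)\wedge\nabla\phi=0$. The linear term at the origin gives $\xi_q\wedge x=0$ for all $x$, and hence $\xi_q=0$. Then $H\xi=\xi$, so $\xi\cdot\nabla\phi(x)=\xi\cdot x$. This is a quadratic local axis.

Both cases are excluded, so $\xi\equiv0$ on $B$. Now (8) makes $\theta$ constant, and (7) gives $\theta=1/\alpha$ and $F_u'=\alpha>0$. Thus $\partial_q\Phi=(0,\alpha)$, which is the stated form of $\Phi$. Substituting it and $F_u(w)=\alpha w+\kappa(u)$ into (3) gives (4). ∎

### A.2 The Gauge Equation (Section 3.2)

**Proof of Lemma 8.** Let $\mathcal A$ be the vector space of smooth complex solutions of (5) on $D$. Applying $\partial_{u_i}+\partial_{v_i}$ to (5) shows that $\mathcal A$ is closed under partial differentiation. Differentiating (5) in $v$ at a fixed $v_0\in D$ gives

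$$
H(v_0-u)\big(\nabla a(v_0)+\nabla a(u)\big)+\nabla^2a(v_0)\nabla\phi(v_0-u)=2\nabla a(v_0).
$$

A solution is therefore determined by $a(v_0)$, $\nabla a(v_0)$ and $\nabla^2a(v_0)$. So $\mathcal A$ is finite-dimensional.

Suppose first that all the commuting operators $\partial_i$ are nilpotent on $\mathcal A$. Then $\mathcal A$ consists of polynomials. Some derivative of the given real solution is $k\cdot v+\text{const}$, with $k\ne0$ real. Substituting it in (5) gives $k\cdot\nabla\phi(x)=k\cdot x$.

Otherwise the $\partial_i$ have a joint eigenvector $e^{k\cdot v}\in\mathcal A$, with $k\in\mathbb C^d\setminus\{0\}$. Substituting it gives, near the origin,

$$
k\cdot\nabla\phi(x)=2\tanh(k\cdot x/2).
$$

Differentiate in the direction $\bar k$:

$$
\bar k^{\top}H(x)k=\|k\|^2\operatorname{sech}^2(k\cdot x/2).
$$

The left side is real. The quadratic Taylor term on the right then shows that $(k\cdot x)^2$ is real for all real $x$. So $(\operatorname{Re}k\cdot x)(\operatorname{Im}k\cdot x)\equiv0$, and $k$ is either real or purely imaginary.

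In all cases there is a real $k\neq0$ such that, near the origin, $k\cdot\nabla\phi(x)$ equals

$$
k\cdot x,\qquad 2\tanh(k\cdot x/2)\qquad\text{or}\qquad 2\tan(k\cdot x/2).
$$

Take orthogonal coordinates with the first axis along $k$. Then $\partial_1\phi$ depends only on $x_1$, and integrating gives a local axis. ∎

**Proof of Lemma 9.**

**Step 1: Regularity on reviewers.** Let $v_0$ be the leaning at the center of $B$. The matrix $DV$ is invertible because $\Phi$ is a diffeomorphism. Differentiating (4) in $v$ gives

$$
\nabla\tilde\phi\big(V(v_0)-\tilde u(u)\big)=DV(v_0)^{-\top}\big(\alpha\nabla\phi(v_0-u)+\nabla h(v_0)\big).
$$

On some ball in $\mathcal U$, the right side is an analytic diffeomorphism in $u$. By Lemma 15, on a smaller ball $U'$ there is an analytic diffeomorphism $\Psi$ equal to $\tilde u$ on a dense set.

By continuity, $\tilde\phi(V(v)-\Psi(u))-\alpha\phi(v-u)-h(v)$ is independent of $v$ for every $u\in U'$. So (4) holds on $U'$ with $\Psi$ in place of $\tilde u$ and with an analytic $\kappa$.

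**Step 2: Pulling back translations.** For $e\in\mathbb R^d$, put $\xi(v)=DV(v)^{-1}e$ and $\eta(u)=D\Psi(u)^{-1}e$. The field $\xi\cdot\partial_v+\eta\cdot\partial_u$ annihilates $V(v)-\Psi(u)$. Applying it to (4) gives

$$
\nabla\phi(v-u)\cdot\big(\xi(v)-\eta(u)\big)=a(v)-b(u), \tag{9}
$$

where $a=-\xi\cdot\nabla h/\alpha$ and $b=-\eta\cdot\nabla\kappa/\alpha$.

**Step 3: Moving the reviewers to the notes.** The ball $U'$ may be far from $v_0$. Differentiating (9) in $v$ at $v_0$ gives

$$
H(v_0-u)\big(\xi(v_0)-\eta(u)\big)+D\xi(v_0)^{\top}\nabla\phi(v_0-u)=\nabla a(v_0). \tag{10}
$$

Use (10) to define $\eta(u)$ wherever $\det H(v_0-u)\neq0$. Use (9) at $v=v_0$ to define $b(u)$ there. These definitions agree with the old ones on $U'$.

After multiplication by $\det H(v_0-u)$, both functions extend analytically to all of $\mathbb R^d$. The multiplied form of (9) holds for $u\in U'$, so it holds for every $u$. Since $H(0)=I$, equation (9) itself holds for all $u,v$ in a small ball $D$ around $v_0$.

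**Step 4: Exchanging reviewer and note.** Setting $u=v$ in (9) gives $a=b$ on $D$. Exchanging $u$ and $v$, and using that $\nabla\phi$ is odd, gives

$$
\nabla\phi(v-u)\cdot\big(\eta(v)-\xi(u)\big)=a(u)-a(v).
$$

Subtract this from (9), and put $\tau=\xi-\eta$:

$$
\nabla\phi(v-u)\cdot\big(\tau(v)+\tau(u)\big)=2\big(a(v)-a(u)\big).
$$

The first-order term in $v-u$ gives $\tau=\nabla a$. So $a$ solves (5), and by Lemma 8 it is constant.

Hence $\eta=\xi$ on $D$, and (9) becomes

$$
\nabla\phi(v-u)\cdot\big(\xi(v)-\xi(u)\big)=0.
$$

Its second-order term says that $D\xi$ is skew-symmetric everywhere on $D$. Thus $\xi$ is an infinitesimal Euclidean motion, $\xi(v)=Mv+w$ with $M$ a constant skew-symmetric matrix.

**Step 5: The motions are translations.** As $e$ varies, the fields $\xi$ commute and span every tangent space, because they are pullbacks of constant fields. Each preserves the Euclidean metric and all the others. So each $\|\xi\|^2$ is constant on $D$. But $\|Mv+w\|^2$ is constant on an open set only if $M=0$.

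Thus $DV=A$ is constant on $D$. Since $a$ is constant for every $e$, the gradient $\nabla h=\ell$ is constant too. Equation (10) now gives $\eta=\xi$ on $U'$, so $D\Psi=A$. We may therefore write $\Psi(u)=V(u+x_0)$. Differentiating (4) in $v$ gives (6) on an open set of $x$, and hence everywhere. ∎

### A.3 The Classification (Sections 3.3 and 3.4)

**Proof of Theorem 10.** Clearly (2) implies (3), and (3) implies (1) by Proposition 5. Assume (1). Then $\phi$ has no local axis, so Lemmas 6, 7 and 9 apply.

**Step 1: The local conclusion.** Differentiating (6) gives

$$
\alpha H(x)=A^{\top}\nabla^2\tilde\phi\big(A(x-x_0)\big)A.
$$

Both losses are even, so $H(2x_0+x)=H(-x)=H(x)$. Since $H$ has no nonzero period, $x_0=0$. Evaluating (6) at $x=0$ gives $\ell=0$, and integrating gives $\tilde\phi(Ax)=\alpha\phi(x)$.

Apply the affine map $V^{-1}$ to the rival's ideologies, and replace $\tilde q$ by $(\tilde q-\beta)/\alpha$. We may now assume that $\tilde\phi=\phi$, that $\Phi$ is the identity on $B$, and that $\tilde u(u)=u$ on a dense subset $U_0$ of a ball $U'$. It remains to prove that $\tilde z(z)=z$ on $\mathcal N$.

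**Step 2: Utilities determine a note.** Suppose that $W(u,z')=W(u,z)$ for all $u$ in a dense subset of some open set. By analyticity this holds for all $u$. Differentiating at $u=v$ gives $\nabla\phi(v'-v)=0$. Hence $v'=v$, and then $q'=q$.

For $u\in U_0$, equation (3) makes $F_u$ the identity on $W(u,B)$. By (2) and the preceding paragraph, $\tilde z(z)=z$ on $B$.

**Step 3: Propagation.** Let $\Omega$ be the interior of $\{z:\tilde z(z)=z\}$, and suppose that $\Omega\ne\mathcal N$. Since $\mathcal N$ is connected, there is an open ball $B'\subset\Omega$ with a boundary point $z^*\in\mathcal N\setminus\Omega$.

The direction of $d_zW(u,z^*)$ is not constant for $u\in U'$. Choose $u^*\in U'$ for which it is not normal to $\partial B'$ at $z^*$. Then $W(u^*,z^*)$ lies strictly between two values of $W(u^*,\cdot)$ on $B'$. These strict inequalities persist, so $W(u,z)\in W(u,B')$ for all $(u,z)$ near $(u^*,z^*)$.

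For $u\in U_0$, the function $F_u$ is the identity on $W(u,B')$. Hence $W(u,\tilde z(z))=W(u,z)$ for all $z$ near $z^*$ and all $u\in U_0$ near $u^*$. Step 2 gives $z^*\in\Omega$, a contradiction. ∎

**Proof of Theorem 13.** We go through the places where analyticity was used.

The proof of Lemma 6 gives a smooth $\Phi$, since $H$ is invertible and the differential equations in its Step 3 are smooth. In Lemma 7, the hypothesis $v\in\mathcal U$ makes the differential identity valid for all $x$ near $0$. This is enough to separate its even and odd parts and to reach the same conclusion. Lemma 8 uses only smoothness.

In Lemma 9, the map $\nabla\tilde\phi$ is now a diffeomorphism onto its image. The formula in Step 1 therefore shows that $\tilde u$ is itself a smooth diffeomorphism near $v_0\in\mathcal U$. Take $U'$ centered at $v_0$ and $\Psi=\tilde u$. No continuation is needed in Step 3, and Steps 4 and 5 give (6) for $x$ near $0$.

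Differentiate (6) twice at $0$. Since $\nabla^3\phi(0)=0$, we get $\nabla^3\tilde\phi(-Ax_0)=0$. Hence $x_0=0$, and then $\ell=0$. After the same normalization as above, $\tilde\phi=\phi$ on a ball $\|x\|<r$, the map $\Phi$ is the identity on a small ball $B$, and $\tilde u(u)=u$ near $v_0$.

Since $\nabla\tilde\phi$ is injective, the values of $\tilde W(\cdot,z)$ on any open set of reviewers determine $z$. It follows that $\tilde z(z)=z$ on $B$.

Define $\Omega$ as before. For $(v,q)\in\Omega$ and $u\in\mathcal U$ with $\|v-u\|<r$, differentiate (2) in $q$ and in $v$. This gives $F_u'=1$ at $W(u,z)$, and

$$
\nabla\tilde\phi\big(v-\tilde u(u)\big)=\nabla\phi(v-u)=\nabla\tilde\phi(v-u).
$$

So $\tilde u(u)=u$ for every such reviewer.

Repeat the propagation step with $B'$ of radius less than $r/4$ and with $u^*\in\mathcal U$ within $r/4$ of the leaning of $z^*$. Every difference $v-u$ involved has norm less than $r$. Thus $\tilde W(u,\tilde z(z))=W(u,z)=\tilde W(u,z)$ for $(u,z)$ near $(u^*,z^*)$, and again $z^*\in\Omega$. Therefore $\Omega=\mathcal N$. ∎

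### A.4 Recovery (Section 4)

**Proof of Theorem 14.**

**Step 1: The vote probabilities are recovered.** Fix $\varepsilon>0$. By compactness, the probability matrices available to the mechanism have an entrywise $\varepsilon$-net of size at most $\exp(C_\varepsilon(n+m))$.

For a fixed matrix $p'$, let $R(p')=\sum_{\mathrm{observed}}(y_{ij}-p'_{ij})^2$. This is a sum of independent variables in $[0,1]$ with total variance at most $C\pi nm$. By Bernstein's inequality, for some $c_\varepsilon>0$,

$$
\Pr\big(|R(p')-\mathbb ER(p')|>\varepsilon\pi nm\big)\le2\exp(-c_\varepsilon\pi nm).
$$

Since $\pi nm/(n+m)\to\infty$, this deviation bound holds simultaneously over the net with probability tending to one. With probability tending to one there are also at most $2C\pi nm$ observations. Passing to a net point then changes $R$ and $\mathbb ER$ by $O(\varepsilon\pi nm)$. Finally,

$$
\mathbb ER(p')-\mathbb ER(p)=\sum_{i,j}\pi_{ij}(p'_{ij}-p_{ij})^2\ge\pi\sum_{i,j}(p'_{ij}-p_{ij})^2.
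$$

The true matrix $p$ is available to the mechanism, and $\varepsilon$ is arbitrary. So the minimizer $\hat p$ satisfies

$$
\frac1{nm}\sum_{i,j}(\hat p_{ij}-p_{ij})^2\to0 \tag{11}
$$

in probability.

**Step 2: Limits of accurate fits are rivals.** It suffices to show that every deterministic sequence of fits satisfying (11) misorders a vanishing fraction of pairs. Take any subsequence. By compactness, along a further subsequence:

- $\hat\phi$ converges to some $\tilde\phi\in\mathcal L$;
- the empirical law of $(u_i,f_i,\hat u_i,\hat f_i)$ converges to a measure $\mu$;
- the empirical law of $(z_j,\hat z_j)$ converges to a measure $\nu$.

By (11) and joint continuity,

$$
f\big(W(u,z)\big)=\tilde f\big(\tilde W(\tilde u,\tilde z)\big)
$$

for every $(u,f,\tilde u,\tilde f)\in\operatorname{supp}\mu$ and every $(z,\tilde z)\in\operatorname{supp}\nu$.

These supports are compact, so they project onto the supports of the limiting reviewer and note laws. Let $\mathcal U$ be a ball in the former support, and let $\mathcal N$ be the open set in hypothesis 2. Choose one support point above each $u\in\mathcal U$ and one above each $z\in\mathcal N$. The result is a ground truth model together with a rival, so Theorem 10 gives $\tilde q=\alpha q+\beta$ with $\alpha>0$.

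Changing the choice above a single note gives another rival, and the other notes force it to have the same $\alpha$ and $\beta$. Hence the identity holds at every point of $\operatorname{supp}\nu$ above $\mathcal N$, and so $\nu$-almost surely.

**Step 3: The ranking.** The limiting law of $q$ has no atoms. The closed set $\{(q-q')(\tilde q-\tilde q')\le0\}$ therefore has $\nu\otimes\nu$-measure zero. By the portmanteau theorem, the fraction of misordered pairs tends to zero along the chosen subsequence. Every subsequence has such a further subsequence, which completes the proof. ∎
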